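# Learning Certified Robustness against Sparse Adversarial Perturbations via Non-Commuting Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each class of a data distribution is localized near a few axis-aligned boxes that are far from the other classes, the Box-NN classifier of Pal, Vidal and Sulam is certifiably robust to changes of $\epsilon$ out of $n$ pixels. This guarantee presupposes that the boxes have been found. We observe that the distance to the nearest box is the smallest eigenvalue of a sum of diagonal matrices, one per pixel, and ask what is gained if these matrices need not commute. The certificate is unchanged, and the resulting classifier, Matrix-NN, can be learned by semidefinite programming. For data localized on polynomially many boxes, it certifies radius $\epsilon-\Delta$ after training for time $\exp(\tilde O((n/(\Delta+1))^{1/3}))$. In particular, the full radius, however large, costs $\exp(\tilde O(n^{1/3}))$, which is the Klivans–Servedio bound for learning DNF formulas without any robustness. Conversely, for $\epsilon\le n/4$ the task is at least as hard as learning DNF formulas in order $n/(\Delta+1)$ variables.

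## 1 Introduction

A robust classifier may exist and still be hard to find, even on tasks where an accurate one is easy to learn (Bubeck et al., 2019). For sparse attacks, existence has a geometric explanation. Building on Pal et al. (2023), Pal et al. (2024) showed that an $\ell_0$-robust classifier exists whenever the classes are localized on suitably separated sets. They modeled these sets by boxes and obtained Box-NN, whose median certified radius on MNIST exceeded those of voting defenses (Levine and Feizi, 2020; Jia et al., 2022; Hammoudeh and Lowd, 2023). Their training procedure is heuristic, and they suggested looking for richer decision regions that are easier to learn.

General results in robust learning do not supply a fast algorithm. The reduction of Montasser et al. (2020) to ordinary learning works with all perturbations of the sample, of which there are at least $\binom n\epsilon$ per image. Other guarantees restrict the input distribution, for example to log-Lipschitz distributions with logarithmic attack budgets (Gourdeau et al., 2021) or to Gaussian marginals (Lange et al., 2026). Without robustness, unions of polynomially many Boolean boxes, *i.e.*, DNF formulas, can be learned under any distribution in time $\exp(\tilde O(n^{1/3}))$ (Klivans and Servedio, 2004). Diakonikolas et al. (2025) reached the same bound for learning one box agnostically. These algorithms threshold polynomials, and their guarantees say nothing about perturbed inputs.

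In this work, we obtain the same running time together with a certificate at the full radius. We do not recover the boxes. Instead, we replace the indicator of each side of a box by a matrix, in such a way that a solution of a semidefinite relaxation is itself a certified classifier. To our knowledge, no subexponential-time guarantee at arbitrary radii has previously been given for this problem.

Several ingredients are borrowed. Guessing a few examples in order to lower the degree of a polynomial is the idea of Diakonikolas et al. (2025), and our covering loop follows Kalai et al. (2012). The semidefinite program is inspired by localizing matrices (Lasserre, 2001) and polynomial reweighting (Barak et al., 2017). Extreme eigenvalues of affine matrix functions were used for regression by O'Reilly and Chandrasekaran (2023). Conceding part of the radius is the tolerant model of Ashtiani et al. (2023).

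Our contributions are the following:

1. In Section 2, we define Matrix-NN, which contains Box-NN as its diagonal case and has the same certificate.
2. In Section 3, we prove the learning guarantee. It allows outliers, and data that lie near the boxes rather than inside them.
3. In Section 4, we show by a reduction from DNF learning that the dependence on $n/(\Delta+1)$ comes from the problem itself.

## 2 $\ell_0$-Certified Classification via the Matrix-NN Classifier

Let $p$ be a distribution on $[0,1]^n\times\{1,\dots,K\}$. The robust risk $R_{\ell_0}(f,\epsilon)$ is the probability, for $(x,y)\sim p$, that $f(x')\neq y$ for some $x'$ with $\|x-x'\|_0\le\epsilon$. A box $B=\prod_iB_i$ is a product of closed intervals, and the $\ell_0$ distance to it is

$$\operatorname{dist}(x,B)=\sum_{i=1}^n\mathbf 1[x_i\notin B_i].\tag{1}$$

If some sides are empty, we take (1) as the definition.

**Definition 2.1 (Box-Localized Distribution).** Let $r,\epsilon\ge0$ be integers. We call $p$ *$(M,r,\epsilon,\delta)$-box-localized* if there are at most $M$ labeled boxes such that, for $(x,y)\sim p$:

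- with probability at least $1-\delta$, some box labeled $y$ is within distance $r$ of $x$;
- almost surely, every box with another label is at distance at least $r+2\epsilon+1$ from $x$.

This holds whenever $p$ is $(\epsilon,\delta,0)$-strongly localized, in the sense of Pal et al. (2024, Definition 3.1), on unions of $r$-expansions of the boxes. Box-NN with these boxes certifies radius $\epsilon$ on mass $1-\delta$. Throughout, we assume $K\le M$ and $r+2\epsilon+1\le n$.

Given several boxes, place their indicators $\mathbf 1[x_i\notin B_i]$ on the diagonal of a matrix $A_i(x_i)$. The distance to the nearest box is then the smallest eigenvalue of $\sum_iA_i(x_i)$. We now drop the requirement that the matrices be diagonal.

**Definition 2.2 (Matrix Box).** A *matrix box* $A$ of order $Q$ assigns to each pixel $i$ and value $u\in[0,1]$ a symmetric $Q\times Q$ matrix with $0\preceq A_i(u)\preceq I$. We set

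$$\operatorname{dist}(x,A)=\lambda_{\min}\Big(\sum_{i=1}^nA_i(x_i)\Big).$$

Given a list of labeled matrix boxes, Matrix-NN predicts the label of the nearest one. If $d_1$ is the distance to that box and $d_2$ is the least distance to a box with another label, then $\operatorname{margin}(x)=d_2-d_1$.

**Theorem 2.3 (Robustness Certificate for Matrix-NN).** *Matrix-NN makes the same prediction at $x$ and $x'$ whenever $\|x-x'\|_0<\operatorname{margin}(x)/2$.*

*Proof.* We have $-I\preceq A_i(u)-A_i(u')\preceq I$, so changing one pixel changes each distance by at most $1$. At $x'$, the box nearest to $x$ is therefore within $d_1+\|x-x'\|_0$. Every box with another label is at distance at least $d_2-\|x-x'\|_0$, which is larger. ∎

**Key Intuition.** Each unit vector $z$ defines a soft box, which charges $z^\top A_i(x_i)z\in[0,1]$ for pixel $i$, and $\operatorname{dist}(x,A)$ is the distance to the nearest of these. One matrix inequality keeps all of them far from an image of another class. Each image of the correct class is then free to choose its own $z$, so the learner need not decide which images belong to the same box.

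## 3 Box Localization implies Learnability of an $\ell_0$-Robust Classifier

Our algorithm uses pixel values only through comparisons, which we count at unit cost.

**Theorem 3.1.** *Let $0\le\Delta\le\epsilon$ be integers, let $0<\xi<1/2$, and put*

$$\kappa=\frac{n^{1/3}(r+\Delta+1)^{2/3}}{\Delta+1}.$$

*There is an algorithm that takes $M,r,\epsilon,\Delta,\xi$ and samples from any $(M,r,\epsilon,\delta)$-box-localized distribution, and runs in time $\exp(O(\kappa\log^2(nM/\xi)))$. With probability at least $1-\xi$, it returns a Matrix-NN classifier $f$ such that*

$$\mathbb P_{(x,y)\sim p}\big(f(x)=y\ \text{ and }\ \operatorname{margin}(x)>2(\epsilon-\Delta)\big)\ \ge\ 1-\delta-\xi.$$

*In particular, $R_{\ell_0}(f,\epsilon-\Delta)\le\delta+\xi$. Predictions and certificates are computable within the same time bound.*

For $r=0$, the exponent is $\kappa=(n/(\Delta+1))^{1/3}$. We first show how to obtain one useful matrix box, and then cover the data with such boxes.

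### 3.1 From Approximate Membership to a Matrix Box

Suppose the range of each pixel is divided into cells, with $\Lambda$ (pixel, cell) pairs $(i,c)$ in total. A *grid box* is a box whose sides are unions of cells. We encode it by $v\in\{0,1\}^\Lambda$, where $v_{i,c}=1$ if cell $c$ lies outside $B_i$. If $e(x)\in\{0,1\}^\Lambda$ marks the cell of each pixel of $x$, then $\operatorname{dist}(x,B)=\langle e(x),v\rangle$.

The next lemma is the main step. It needs only linear features that approximate closeness to an unknown box on the clean images of one class. It returns a matrix box that keeps, up to $1/4$, the whole distance to the other classes.

**Lemma 3.2.** *Let $W,Y$ be multisets of at most $N$ images each, with a rational vector $g_x\in\mathbb R^Q$ for each $x\in W$. Let $t\ge0$, $0\le b\le n$ and $0<\tau\le1$ be rational. There is a procedure, polynomial in $\Lambda$, $N$ and the input size, that either fails or returns a matrix box $A$ of order $Q$ such that:*

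1. *$A$ is constant on cells, and its entries are multiples of $1/(16nQ)$;*
2. *$\operatorname{dist}(x',A)\ge b-\frac14$ for every $x'\in Y$;*
3. *$\operatorname{dist}(x,A)\le t+\frac14$ for at least $\tau N$ images $x\in W$.*

*The procedure does not fail if there exist a grid box $B$ at distance at least $b$ from every image in $Y$, and a vector $\phi$ with $\|\phi\|^2\le Q$, such that the weights $\omega_x=\langle g_x,\phi\rangle^2$ satisfy*

$$\omega_x\le1\ \text{ and }\ (\operatorname{dist}(x,B)-t)\,\omega_x\le\frac\tau{32}\ \text{ for all }x\in W,\qquad\sum_{x\in W}\omega_x\ge4\tau N.\tag{2}$$

*Proof.* Let $\Gamma=1+\max_x\|g_x\|^2$ and $\theta=\tau/(64n\Gamma)$. The unknowns are symmetric $Q\times Q$ matrices $G$ and $G_{i,c}$. Writing $G(x)=\sum_{i,c}e(x)_{i,c}\,G_{i,c}$, we impose

$$
\begin{aligned}
&0\preceq G_{i,c}\preceq G,\qquad \theta I\preceq G\preceq2QI, &&&&\text{(P1)}\\
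&G(x')\succeq(b-\tfrac18)\,G &&(x'\in Y), &&\text{(P2)}\\
&g_x^\top Gg_x\le2,\qquad g_x^\top\big(G(x)-tG\big)g_x\le\tau/8 &&(x\in W), &&\text{(P3)}\\
&\textstyle\sum_{x\in W}g_x^\top Gg_x\ge3\tau N. &&&&\text{(P4)}
\end{aligned}
$$

*Every solution gives a matrix box.* For $u$ in cell $c$, let $A_i(u)=G^{-1/2}G_{i,c}G^{-1/2}$. This is a matrix box by (P1), and $\operatorname{dist}(x',A)\ge b-\frac18$ on $Y$ by (P2).

Let $N'$ be the number of images in $W$ with $g_x^\top Gg_x\ge\tau$. Then (P3) and (P4) give $2N'+\tau N\ge3\tau N$, so $N'\ge\tau N$. For each of these images, the Rayleigh quotient at $G^{1/2}g_x$ gives

$$\operatorname{dist}(x,A)\le\frac{g_x^\top G(x)g_x}{g_x^\top Gg_x}\le t+\frac18.$$

To round, put $a=1/(16n)$. Approximate $(1-2a)A_i(u)+aI$ by a symmetric matrix with entries in $(a/Q)\mathbb Z$, with error at most $a/Q$ per entry. This takes polynomial time, since (P1) bounds the condition number of $G$. The error has operator norm at most $a$, so the result lies between $0$ and $I$ and is within $2a$ of $A_i(u)$. Each distance moves by at most $2an=\frac18$, which proves claims 1–3.

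*Under (2), a solution can be found.* Let $v$ encode $B$, and consider

$$G=\phi\phi^\top+2\theta I,\qquad G_{i,c}=v_{i,c}\,\phi\phi^\top+2\theta(1-a)I.$$

Every inequality in (P1) holds with slack at least $\frac{\theta}{8n}I$. Moreover,

$$G(x)=\operatorname{dist}(x,B)\,\phi\phi^\top+2\theta\big(n-\tfrac1{16}\big)I.$$

Since $b\le n$, (P2) holds with slack $\frac\theta8I$. The two left sides in (P3) are at most $1+2\theta\Gamma\le\frac{33}{32}$ and $\frac{\tau}{32}+2\theta n\Gamma=\frac\tau{16}$. The left side of (P4) is at least $4\tau N$.

Thus all constraints have slack at least $\theta/(8n)$. The feasible set therefore contains a ball whose radius has polynomial bit length, and it is bounded by (P1). It has an exact polynomial-time separation oracle, because Gaussian elimination tests positive semidefiniteness and supplies a violating vector.

For a convex set with such an oracle, contained in a ball of radius $R_1$ and containing one of radius $R_0$, the ellipsoid method finds a point in time polynomial in the input size and $\log(R_1/R_0)$ (Grötschel et al., 1988, Theorem 3.2.1). We run it for this long, and fail if it finds no point. ∎

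### 3.2 Learning Matrix-NN from Data

We will obtain the vectors $g_x$ from a polynomial in $\operatorname{dist}(x,B)$. Its degree depends on the range of this distance, which we shorten by guessing a few images near $B$. The following elementary lemmas are proved in Appendix A.

**Lemma 3.3.** *Let $u_0,\dots,u_s$ be i.i.d. real random variables and let $J$ be an interval. The probability that $u_0$ lies in $J$ but outside the convex hull of $J\cap\{u_1,\dots,u_s\}$ is at most $2/(s+1)$.*

**Lemma 3.4.** *Let $Z$ be a finite multiset of images within distance $r$ of a box $B$, and let $\hat B$ be the bounding box of $s$ independent uniform draws from $Z$. Then $\operatorname{dist}(x,B)\le\operatorname{dist}(x,\hat B)+sr$ for every $x$. With probability at least $1/2$, at least half of $Z$ is within distance $8n/s$ of $\hat B$.*

**Lemma 3.5.** *Let $0\le j\le r\le w$ and $w,L\ge1$ be integers, and let $h>0$. There is an explicit rational polynomial $P_j$ of degree at most $D=L\lceil2\pi\sqrt{w(r+h)}/h\rceil$ such that $0\le P_j\le1$ on $[0,w]$, $P_j(j)\ge\frac12$, and $P_j\le4^{-L}$ on $[r+h,w]$.*

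*Proof of Theorem 3.1.* We may take $\xi$ rational.

**Choosing the cells.** Draw $N_0=\lceil24nM/\xi^2\rceil$ pilot images. In each pixel, the observed values and the gaps around them form at most $2N_0+1$ cells. Hence $\Lambda\le n(2N_0+1)$.

For the analysis, shrink each side of each box in Definition 2.1 to the convex hull of the pilot values it contains. This produces grid boxes and decreases no distance. By Lemma 3.3, the expected mass of images for which some distance changes is at most $2nM/N_0$. By Markov's inequality, this mass is at most $\xi/4$ except with probability $\xi/3$.

Fix such a pilot sample, and call the shrunken boxes the *true boxes*. Call $(x,y)$ an *outlier* if no true box labeled $y$ is within $r$ of $x$. Outliers have mass at most $\delta+\xi/4$.

**Choosing the parameters.** Set

$$\rho=r+\Delta+1,\qquad s=\lceil(n/\rho)^{1/3}\rceil,\qquad w=\lceil8n/s\rceil+sr,\qquad h=\frac{\Delta+1}4,$$

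$$t=r+h,\qquad b=r+2\epsilon+1,\qquad\mu=\frac{\xi}{4M(r+1)},\qquad\tau=\frac\mu{32}.$$

Let $L$ be the least integer with $n16^{-L}\le\tau/32$. Take $D$ from Lemma 3.5, and let $Q=\sum_{d=0}^D\Lambda^d$. Since $\rho\le n$, we have $s=O(\kappa)$ and $w=O(n^{2/3}\rho^{1/3})$. Since $r+h\le\rho$, it follows that

$$D=O(\kappa\log(nM/\xi)),\qquad\log Q=O(\kappa\log^2(nM/\xi)).$$

Writing $P_j(u)=\sum_d\beta_{j,d}u^d$, define

$$g_x^{(j)}=\bigoplus_{d=0}^D\beta_{j,d}\,e(x)^{\otimes d},\qquad\phi(B)=\bigoplus_{d=0}^Dv^{\otimes d}.$$

For every grid box $B$,

$$\langle g^{(j)}_x,\phi(B)\rangle=P_j(\operatorname{dist}(x,B)),\qquad\|\phi(B)\|^2\le Q.\tag{3}$$

**Drawing the training set.** Let $\mathcal H$ consist of all lists of at most $1/\tau$ labeled matrix boxes of order $Q$ that satisfy claim 1 of Lemma 3.2. Their entries lie in $[-1,1]$, so

$$\log|\mathcal H|=O\big(\tau^{-1}\Lambda Q^2\log(nQM)\big).$$

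Say that a list *serves* $(x,y)$ if some member labeled $y$ is within $t+\frac14$ of $x$, and every member with another label is at distance at least $b-\frac14$. In that case Matrix-NN is correct at $x$, and

$$\operatorname{margin}(x)\ge b-t-\tfrac12=2\epsilon+\tfrac{1-\Delta}4>2(\epsilon-\Delta).\tag{4}$$

Draw $N=O(\xi^{-2}\log(|\mathcal H|/\xi))$ fresh examples. By Hoeffding's inequality and a union bound, except with probability $\xi/3$, the fraction served by each list in $\mathcal H$ and the fraction of outliers are all within $\xi/4$ of their probabilities.

**Covering the training set.** Start with an empty list and with all examples uncovered. Put $p_0=\mu^s/(2(r+1))$, and repeat the following trial $T=\lceil3/(\xi\tau p_0)\rceil$ times.

1. Draw $j$ uniformly from $\{0,\dots,r\}$, and draw $s$ training examples uniformly with replacement. Let $\hat B$ be their bounding box, and let $k$ be the label of the first.
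2. Let $W$ consist of the uncovered images labeled $k$ within distance $8n/s$ of $\hat B$. Let $Y$ consist of all training images with other labels.
3. If $W$ is nonempty, run Lemma 3.2 with the vectors $g_x^{(j)}$. If it returns $A$, add $A$ to the list with label $k$, and mark as covered the images of $W$ within $t+\frac14$ of $A$.

Each successful trial covers at least $\tau N$ new examples, so there are at most $1/\tau$ successes. The final list therefore belongs to $\mathcal H$. By claim 2 of Lemma 3.2, it serves every covered example.

For a true box $B$ and $0\le j\le r$, let $Z(B,j)$ consist of the uncovered images that have the label of $B$ and are at distance exactly $j$ from it. Call this set *heavy* if it has at least $\mu N$ elements. We claim that a trial that starts with a heavy set $Z(B,j)$ succeeds with probability at least $p_0$.

By Lemma 3.4, with probability at least $p_0$ the trial picks this $j$, draws all $s$ examples from $Z(B,j)$, and includes at least half of $Z(B,j)$ in $W$. The same lemma then gives $\operatorname{dist}(x,B)\le w$ for *every* $x\in W$, including outliers and images that belong to other boxes. By (3) and Lemma 3.5, the weights $\omega_x=P_j(\operatorname{dist}(x,B))^2$ satisfy

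$$\omega_x\le1,\qquad(\operatorname{dist}(x,B)-t)\,\omega_x\le n16^{-L}\le\frac\tau{32},\qquad\sum_{x\in W}\omega_x\ge\frac{\mu N}2\cdot\frac14=4\tau N.$$

Almost surely, $B$ is at distance at least $b$ from every image in $Y$. Hence Lemma 3.2 does not fail, which proves the claim.

It follows that the expected number of trials starting with a heavy set is at most $1/(\tau p_0)$. The sets $Z(B,j)$ only shrink, so a set that is heavy at the end was heavy in all $T$ trials. By Markov's inequality, this has probability at most $\xi/3$.

**Bounding the risk.** Outside the three exceptional events, the uncovered fraction of the training set is at most

$$\Big(\delta+\frac\xi4+\frac\xi4\Big)+M(r+1)\mu=\delta+\frac{3\xi}4.$$

The list therefore serves mass at least $1-\delta-\xi$. Equation (4) and Theorem 2.3 give the stated guarantees. Training takes time polynomial in $T,N,Q$. Evaluation requires comparing extreme eigenvalues of at most $1/\tau$ rational matrices of order $Q$. Both are within the claimed bound. ∎

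**Discussion on Theorem 3.1.** Take $M$ and $1/\xi$ polynomial in $n$.

1. For $r=0$, the running time depends on the radius conceded and not on the radius certified. The full radius costs $\exp(\tilde O(n^{1/3}))$, even when $\epsilon$ is proportional to $n$. For Boolean data with $\epsilon=0$, this bound already follows from Diakonikolas et al. (2025) and Kalai et al. (2012).
2. Certifying $99\%$ of a radius $\epsilon\ge1$ costs $\exp(\tilde O((n/\epsilon)^{1/3}))$. This remains true for all $r=O(\epsilon)$, although the expansion of a single box may then be a union of exponentially many boxes.
3. For $r=0$, Lemma 3.4 also suggests algorithms with ordinary boxes. One can take $s\approx n/(\Delta+1)$ and keep $\hat B$, or take $s\approx\sqrt n$ and try all enlargements of $\hat B$ in $O(\sqrt n)$ pixels. These approaches have exponent $\min\{\sqrt n,\,n/(\Delta+1)\}$. At $\Delta=\sqrt n$, matrix boxes lower it from $n^{1/2}$ to $n^{1/6}$.

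## 4 Learning an $\ell_0$-Robust Classifier implies Learning DNF Formulas

We now show that every learner faces a DNF problem in about $n/(\Delta+1)$ variables, whatever classifier it outputs and whether or not it provides certificates.

**Theorem 4.1.** *Let $0\le\Delta\le\epsilon$ and $n'=\lfloor(n-2(\epsilon-\Delta))/(4\Delta+2)\rfloor\ge1$. Suppose that, on every two-class $(2M,0,\epsilon,0)$-box-localized distribution, an algorithm returns $f$ with $R_{\ell_0}(f,\epsilon-\Delta)\le\xi$ with probability at least $1-\xi$. Let $T$ bound its training and evaluation times. Then $M$-term DNF formulas in $n'$ variables can be learned under every distribution, with expected error $O(\sqrt\xi)$, in time $\operatorname{poly}(T,n,1/\xi)$.*

*Proof.* Draw $O((T+1/\xi)/\xi)$ examples of the formula. If there are too few of either label for the construction below, output the majority label. By a Chernoff bound, this contributes $O(\sqrt\xi)$ to the expected error. We may thus assume access to independent positive examples $u^+$ and negative examples $u^-$.

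With equal probability, form the pair $(u^+,u^-)$ with label $1$ or the pair $(u^-,u^+)$ with label $2$. Repeat each of its $2n'$ bits $2\Delta+1$ times. Append $2(\epsilon-\Delta)$ *label pixels*, all equal to $0$ for label $1$ and to $1$ for label $2$. Pad with zeros to length $n$.

Each term gives a box labeled $1$, which fixes the label pixels to $0$ and requires the term on every copy of the first member of the pair. Symmetrically, it gives a box labeled $2$. Every image lies in a box with its own label. It violates each box with the other label in all label pixels and in all copies of at least one variable. This makes at least $2(\epsilon-\Delta)+2\Delta+1=2\epsilon+1$ violations, so the distribution is box-localized. Run the algorithm on it.

Let $F(u,u')$ be the prediction of $f$ on the encoding of $(u,u')$ in which the first half of the label pixels are $0$ and the rest are $1$. For either label, this image is at distance $\epsilon-\Delta$ from the clean encoding. Say that $u$ *beats* $u'$ if $F(u,u')=1$ and $F(u',u)=2$. The expected robust risk is at most $2\xi$, so a fresh $u^+$ fails to beat a fresh $u^-$ with probability at most $4\xi$.

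Store $J=\lceil\xi^{-1/2}\rceil$ fresh negative examples, and declare $u$ positive exactly when it beats all of them. A positive example is rejected with probability at most $4\xi J$. No two examples beat each other, so among $J+1$ negative examples at most one beats all the others. By exchangeability, a negative example is accepted with probability at most $1/(J+1)$. ∎

**Implications for the Exponent.** For $\epsilon\le n/4$, we have $n'\ge\lfloor n/(8\Delta+4)\rfloor$. So at every such radius and every $\Delta$, Theorem 3.1 with $r=0$ matches the Klivans–Servedio bound for the embedded DNF problem, up to logarithmic factors in the exponent. This does not show that $1/3$ is optimal. Lemma 3.2 accepts any features satisfying (2), so features of lower dimension would give a smaller semidefinite program with the same certificate.

## 5 Conclusion, Limitations and Future Work

Allowing the sides of a box to be non-commuting matrices preserves the certificate of Box-NN and makes that certificate learnable by semidefinite programming. For data localized on polynomially many boxes, the full radius can be certified after $\exp(\tilde O(n^{1/3}))$ training time. Conceding $\Delta$ pixels divides the effective dimension by $\Delta+1$.

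Our results are theoretical. The sample size and the order of the matrices are subexponential rather than polynomial, and we report no experiments. We allow outliers, but we require a common distance bound $r$ and take the overlap parameter $\gamma$ of strong localization to be zero. When $r$ is close to $n$ and $\Delta$ is small, our bound is no better than exhaustive search. Removing these restrictions, and testing whether matrix boxes of small order help gradient-based training, are left to future work.

## References

- H. Ashtiani, V. Pathak, R. Urner. Adversarially robust learning with tolerance. ALT, 2023.
- B. Barak, P. Kothari, D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. STOC, 2017.
- S. Bubeck, Y. T. Lee, E. Price, I. Razenshteyn. Adversarial examples from computational constraints. ICML, 2019.
- I. Diakonikolas, D. Kane, L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.
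- P. Gourdeau, V. Kanade, M. Kwiatkowska, J. Worrell. On the hardness of robust classification. JMLR, 2021.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- Z. Hammoudeh, D. Lowd. Provable robustness against a union of $\ell_0$ adversarial attacks. arXiv:2302.11628, 2023.
- J. Jia, B. Wang, X. Cao, H. Liu, N. Z. Gong. Almost tight L0-norm certified robustness of top-k predictions against adversarial perturbations. ICLR, 2022.
- A. Kalai, V. Kanade, Y. Mansour. Reliable agnostic learning. JCSS, 2012.
- A. Klivans, R. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. JCSS, 2004.
- J. Lange, C. Marcussen, A. Vasilyan. Geometrically constrained learning I: Agnostically learning adversarially robust classifiers. arXiv:2611.27852, 2026.
- J. B. Lasserre. Global optimization with polynomials and the problem of moments. SIAM J. Optim., 2001.
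- A. Levine, S. Feizi. Robustness certificates for sparse adversarial attacks by randomized ablation. AAAI, 2020.
- O. Montasser, S. Hanneke, N. Srebro. Reducing adversarially robust learning to non-robust PAC learning. NeurIPS, 2020.
- E. O'Reilly, V. Chandrasekaran. Spectrahedral regression. SIAM J. Optim., 2023.
- A. Pal, J. Sulam, R. Vidal. Adversarial examples might be avoidable: The role of data concentration in adversarial robustness. NeurIPS, 2023.
- A. Pal, R. Vidal, J. Sulam. Certified robustness against sparse adversarial perturbations via data localization. arXiv:2405.14176, 2024.

## A Auxiliary Lemmas and Proofs

*Proof of Lemma 3.3.* The event requires $u_0$ to be the unique smallest or the unique largest of those $u_0,\dots,u_s$ that lie in $J$. At most two indices have this property, and the indices are exchangeable. ∎

*Proof of Lemma 3.4.* There are at most $sr$ pixels in which some drawn image violates $B$. In every other pixel $\hat B_i\subseteq B_i$, which gives the inequality.

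By Lemma 3.3, an independent uniform $z\in Z$ has $\mathbb E\operatorname{dist}(z,\hat B)\le2n/s$. By Markov's inequality, the expected fraction of $Z$ farther than $8n/s$ from $\hat B$ is at most $1/4$. By Markov's inequality again, this fraction exceeds $1/2$ with probability at most $1/2$. ∎

*Proof of Lemma 3.5.* We use a power of the Fejér kernel. Let $m=\lceil2\pi\sqrt{w(r+h)}/h\rceil$ and

$$\Phi(\alpha)=\left(\frac{\sin(m\alpha/2)}{m\sin(\alpha/2)}\right)^{2L}=\sum_{d=0}^{(m-1)L}c_d\cos d\alpha.$$

The coefficients $c_d$ are rational, $0\le\Phi\le1$, and $\Phi(0)=1$. If $\alpha$ is at distance at least $2\pi/m$ from $2\pi\mathbb Z$, then $m|\sin(\alpha/2)|\ge2$, and so $\Phi(\alpha)\le4^{-L}$.

For $u\in[0,w]$, define $\alpha_u\in[0,\pi]$ by $u=w\sin^2(\alpha_u/2)$, and put

$$P_j(u)=\frac{\Phi(\alpha_u-\alpha_j)+\Phi(\alpha_u+\alpha_j)}2=\sum_dc_d\,T_d(1-2j/w)\,T_d(1-2u/w),$$

where $T_d$ is the Chebyshev polynomial of degree $d$. This is a rational polynomial of degree at most $mL$, computable in time polynomial in $mL$ and $\log w$. It takes values in $[0,1]$ on $[0,w]$, and $P_j(j)\ge\frac12$.

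If $r+h\le u\le w$, then, since the sine is $1$-Lipschitz,

$$\alpha_u-\alpha_j\ge\frac{2(\sqrt u-\sqrt j)}{\sqrt w}\ge\frac{2(\sqrt{r+h}-\sqrt r)}{\sqrt w}\ge\frac h{\sqrt{w(r+h)}}\ge\frac{2\pi}m.$$

Both $\alpha_u+\alpha_j$ and $2\pi-\alpha_u-\alpha_j$ are at least $\alpha_u-\alpha_j$. Hence both values of $\Phi$ in the definition of $P_j(u)$ are at most $4^{-L}$. ∎
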